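\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\indi}[1]{\mathds{1}\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Robustness Margins for Convex Chance Constrained Programs in Smoothly Drifting Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much conservatism can be removed from data-driven chance constrained optimization when the distribution follows a smooth trend. The objective and constraint functions are continuous and convex on a compact convex subset of $\R^n$, the risk level is $\eps$, and one independent sample in $\R^d$ arrives per period. A decision succeeds with margin $R$ if it is feasible for the current distribution and costs no more than the optimum at a fixed fraction of the risk level, with the uncertainty inflated by $R$. Smoothness means that the distributions are the marginals of an unobserved random path whose $k$th differences, $k\ge2$, have mean norm at most $A$. We construct a rule that knows neither $k$ nor $A$, needs no bound on the speed of the drift, and fails in an expected long-run fraction at most $\delta$ of the periods with a margin of order
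$A\,[d(n+\ln(1/\delta))/(\eps^2\delta)]^k$.
The rule is not computationally efficient. For the maximum norm, $d\ge2$, fixed $k$, and small $\eps$ and $\delta$, we prove that this order is optimal among all rules in the worst case. Under the same restrictions, smoothness does not help in a period prescribed in advance. At Wasserstein speed $\Delta$, the margin of order $\Delta(n+\ln(1/\delta))/\eps^2$ attained by robust sample average approximation is necessary there, even if every path is a straight line.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} subject of this paper is the chance constrained program
\begin{equation}\label{eq:ccp}
\underset{x\in\X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \Pr\big(g(x,\bs\xi_t)\le0\big)\ge1-\eps,
\end{equation}
which is to be solved anew in each period $t=1,2,\dots$. The decision $x$ ranges over a set $\X\subset\R^n$, and $\eps\in(0,1)$ is the tolerated risk. The random vector $\bs\xi_t\in\R^d$ has an unknown distribution $\dist_t$, and the only data available in period $t$ are the earlier vectors $\bs\xi_1,\dots,\bs\xi_{t-1}$.

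If the distribution never changes, then sample average approximation (SAA) \cite{LA} and the scenario approach \cite{CG08,CG11} produce feasible decisions with high confidence. Yan, Parise, and Bitar \cite{YPB} treat distributions that drift at a bounded speed in the Wasserstein metric. Building on an idea from \cite{EI}, their robust SAA imposes each sampled constraint on a ball around the sample, with a radius that may grow with its age. Related speed bounds are used in \cite{SZX,KAW}. Such methods regard all drift as adversarial, and so their conservatism is proportional to its speed. Yet the usual sources of nonstationarity, such as wear, growth, and changes of climate, are trends. One would like to extrapolate a trend and pay only for its curvature.

It is not clear that this can be done without a parametric model. Different parts of the distribution may move in different directions and pass through one another, and independent samples never reveal a velocity. Even for straight-line motion, recovering the joint law of position and velocity is a severely ill-posed problem \cite{GG}. Forecasts of the whole distribution under acceleration bounds are studied in \cite{Kim}, but estimating a general distribution in the Wasserstein metric takes a number of samples exponential in $d$ even without drift \cite{Dudley}. In learning theory, Freund and Mansour \cite{FM} extrapolate distributions whose probabilities change linearly in time, which is different from smooth motion of their mass. Closest in spirit to our approach is the work of Bartlett, Ben-David, and Kulkarni \cite{BBK}, who bound tracking error by the complexity of the set of possible target sequences. In our setting, the possible environments are arbitrary mixtures of smooth paths. The main step is to show that only the complexity of a \emph{single} path has to be paid for.

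\subsubsection*{Summary of Contributions}
We consider continuous convex programs on a compact convex set, and measure conservatism by a margin $R$ in the space of the uncertainty (Definition \ref{def:fail}). The value of smoothness depends on when the guarantee is required.

First, suppose that it is required with confidence $1-\delta$ in a prescribed period, and that the Wasserstein speed is at most $\Delta$. Given a long enough history, robust SAA attains a margin of order $\Delta(n+\ln(1/\delta))/\eps^2$. We prove that no rule improves this order, even if all mass is known to move along straight lines (Theorem \ref{thm:fixedlower}).

Second, suppose that it is required in all but an expected fraction $\delta$ of the periods in the long run, and that the motion has $k$th differences of mean norm at most $A$, where $k\ge2$. Our main result is that the smallest attainable margin is then of order
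\begin{equation}\label{eq:main}
A\Lambda^k,\qquad\text{where}\quad\Lambda:=\frac{d\,(n+\ln(1/\delta))}{\eps^2\delta},
\end{equation}
with no restriction on the speed (Theorems \ref{thm:smooth} and \ref{thm:lower}). The implied constants depend only on $k$ and on the fraction of the risk level used in the cost benchmark. One rule attains \eqref{eq:main} for all $k$ and $A$. It comes from a general bound on the number of failures in terms of the description length of one path (Theorem \ref{thm:general}), which also covers seasonality of unknown period.

The upper bounds hold for every norm. Both lower bounds are worst-case over programs and environments, and are proved for the maximum norm, $d\ge2$, and $\eps,\delta$ below an absolute constant. The new rule is not computationally efficient.

\subsubsection*{Organization}
Section \ref{sec:fixed} sets up the model and treats a prescribed period. Section \ref{sec:most} constructs the extrapolating rule and proves both directions of \eqref{eq:main}. Section \ref{sec:conclusion} closes with open questions.

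\subsubsection*{Notation}
We write $[n]:=\{1,\dots,n\}$, $(w)_+:=\max\{w,0\}$, and $\supp x:=\{i\mid x_i\ne0\}$. Samples, random paths, and random decisions are set in boldface. The backward difference of a sequence is $\nabla Z_t:=Z_t-Z_{t-1}$. Unless stated otherwise, $\|\cdot\|$ is an arbitrary norm on $\R^d$ and $\delta\in(0,1)$.

\section{Robust Sample Average Approximation in a Prescribed Period}\label{sec:fixed}

\subsection{Smooth Data-Generation Model}

The following assumption is in force throughout.

\begin{ass}\label{ass}
The set $\X$ is nonempty, compact, and convex. The functions $f:\X\to\R$ and $g:\X\times\R^d\to\R$ are continuous, and convex in $x$. The samples $\bs\xi_t\sim\dist_t$ are independent.
\end{ass}

We call the sequence $(\dist_t)_{t\ge1}$ the \emph{environment}.

\begin{defn}
The environment is \emph{$(k,A)$-smooth} if there is a random path $(\bs Z_t)_{t\ge1}$ with finite first moments such that $\bs Z_t\sim\dist_t$ for all $t$ and $\E\|\nabla^k\bs Z_t\|\le A$ for all $t>k$.
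\end{defn}

The path is only a coupling of the distributions, and it is never observed. By gluing optimal couplings, $(1,\Delta)$-smoothness is equivalent to a bound $\Delta$ on the 1-Wasserstein distance between consecutive distributions. This is the model of \cite{YPB} with the variation budget $\rho(j)=\Delta j$. The case $k=2$ is a first-moment analogue of the acceleration used to define splines of measures \cite{BGV,CCG}. For example, let $\dist_t$ be the law of $b_t+B_t\bs\zeta$, where the noise $\bs\zeta$ has any integrable law and the vectors $b_t$ and matrices $B_t$ have bounded $k$th differences. This environment is $(k,A)$-smooth for some $A$, and so is every finite mixture of such environments.

For $r\ge0$, define the robust violation indicator and its mean by
\[
I^r(x,\xi):=\indi{g(x,u)>0\text{ for some }u\text{ with }\|u-\xi\|\le r},\qquad v_t^r(x):=\E\, I^r(x,\bs\xi_t).
\]
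The constraint in \eqref{eq:ccp} reads $v_t^0(x)\le\eps$. To allow for infeasible programs, we adjoin a symbol $\bot$ with $f(\bot):=+\infty$ and $I^r(\bot,\cdot):=0$, and set $\X^+:=\X\cup\{\bot\}$. We order $\X^+$ by cost and break ties lexicographically. Every nonempty compact subset of $\X$ has a first point in this order, and the points preceding a given $y\in\X$ form a convex set.

Fix $\gamma\in(0,1/2]$. The cost benchmark with margin $R>0$ is
\[
f_t^R:=\min\{f(x)\mid x\in\X^+,\ v_t^R(x)\le(1-\gamma)\eps\}.
\]
The minimum is attained because $v_t^R$ is lower semicontinuous, by Fatou's lemma.

\begin{defn}\label{def:fail}
A \emph{rule} selects $\bs x_t\in\X^+$ using $\bs\xi_1,\dots,\bs\xi_{t-1}$ and independent randomness. It \emph{fails with margin $R$} in period $t$ on the event
\[
F_t:=\{v_t^0(\bs x_t)>\eps\}\cup\{f(\bs x_t)>f_t^R\},
\]
and succeeds otherwise.
\end{defn}

In what follows, $C$ denotes sufficiently large constants that depend only on $\gamma$, the positive constants $c$ and $c_0$ are absolute, and $c_k>0$ depends only on $k$.

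\subsection{Sufficient Margin}

We use a ladder of risk levels between the benchmark level and $\eps$:
\[
s:=\gamma/24,\qquad a_j:=(1-\gamma)\eps+4js\eps\quad(j=0,\dots,6),\qquad \eta_M:=s^{-2n}e^{-s^2\eps M/2}.
\]
Note that $a_6=\eps$. We shall repeatedly use the inequality $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$. The next lemma is a sampling-and-discarding bound of the kind given in \cite{CG11}. We prove the form that we need by the subsampling argument of Clarkson and Shor \cite{CS}.

\begin{lem}\label{lem:saa}
Let $\bs\zeta_1,\dots,\bs\zeta_M$ be independent random vectors, $r\ge0$, and $j\in[5]$. Put $p_i(x):=\E I^r(x,\bs\zeta_i)$ and $\widehat v(x):=\frac1M\sum_iI^r(x,\bs\zeta_i)$. Let $\bs y$ be the first point of $\{x\in\X^+\mid\widehat v(x)\le a_j\}$.
\begin{enumerate}
\item[(a)] Fix $x$. If $\max_ip_i(x)\le a_{j-1}$, then $\Pr(\widehat v(x)>a_j)\le\eta_M$. If $\min_ip_i(x)\ge a_{j+1}$, then $\Pr(\widehat v(x)\le a_j)\le\eta_M$.
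\item[(b)] For all $q\ge0$, $\ \Pr(\min_ip_i(\bs y)\ge a_{j+1}+q)\le\eta_Me^{-sqM/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Markov's inequality to $(1+s)^{M\widehat v(x)}$ and to $(1-s)^{M\widehat v(x)}$. The two probabilities are at most $\exp(M[sa_{j-1}-(s-s^2)a_j])$ and $\exp(M[(s+s^2)a_j-sa_{j+1}])$, respectively. Both are at most $e^{-3s^2\eps M}$.

(b) Put $p:=a_{j+1}+q$, which we may assume is at most one. On the event in question, $\bs y\ne\bot$. Let $\X_i:=\{x\in\X\mid I^r(x,\bs\zeta_i)=0\}$, a compact convex set, and let $D:=\{i\mid\bs y\notin\X_i\}$. Then $|D|\le a_jM$, and $\bs y$ is the first point of $\bigcap_{i\notin D}\X_i$. Apply Helly's theorem to these sets together with the convex set of points preceding $\bs y$. It yields $B\subseteq[M]\setminus D$ with $|B|\le n$ such that $\bs y$ is the first point of $\X\cap\bigcap_{i\in B}\X_i$.

Form a random set $\bs\Theta$ by including each index independently with probability $s^2$. Let $\bs y'$ be the first point of $\X^+$ that satisfies the constraints indexed by $\bs\Theta$. Given the sample, we have $B\subseteq\bs\Theta\subseteq[M]\setminus D$, and hence $\bs y'=\bs y$, with probability at least $s^{2n}(1-s^2)^{a_jM}$.

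On the other hand, condition on $\bs\Theta$ and on the vectors that it indexes. The other vectors are independent of $\bs y'$, so Markov's inequality gives
\[
\Pr\big(\min_ip_i(\bs y')\ge p,\ \widehat v(\bs y')\le a_j\big)\le(1-s)^{-a_jM}\,\E(1-sp)^{M-|\bs\Theta|}\le(1-s)^{-a_jM}e^{-s(1-s^2)pM}.
\]
The probability in (b) is therefore at most $s^{-2n}\exp(M[(s+3s^2)a_j-s(1-s^2)p])$. The bracket is at most $-4s^2\eps+3s^2\eps+s^3\eps-s(1-s^2)q\le-s^2\eps/2-sq/2$.
\end{proof}

We refer to $\bs y$ as the \emph{robust SAA solution} with radius $r$ and level $a_j$. Combining Lemma \ref{lem:saa} with the coupling argument of \cite[Lemma 3]{YPB} gives the baseline for our results.

\begin{thm}\label{thm:fixedupper}
There is an integer $M\le C(n+\ln(1/\delta))/\eps$ with the following property. Suppose that the environment is $(1,\Delta)$-smooth, $N\ge M$, and
\[
R\ge C\Delta\,\frac{n+\ln(1/\delta)}{\eps^2}.
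\]
Then the robust SAA solution on the last $M$ samples, with radius $R/2$ and level $a_2$, satisfies $\Pr(F_{N+1})\le\delta$.
\end{thm}

\begin{proof}
Take the least $M$ with $2\eta_M\le\delta$, and let $r:=R/2$. For each of the last $M$ indices $i$, we have $\Pr(\|\bs Z_i-\bs Z_{N+1}\|>r)\le\Delta M/r\le4s\eps$. Consequently,
\[
v_{N+1}^0(x)-4s\eps\le v_i^r(x)\le v_{N+1}^R(x)+4s\eps\qquad\text{for all }x.
\]
A benchmark minimizer thus has $v_i^r\le a_1$, and by Lemma \ref{lem:saa}(a) it is feasible for the SAA with probability at least $1-\eta_M$. Every point with $v_{N+1}^0>\eps$ has $v_i^r\ge a_5\ge a_3$, and by Lemma \ref{lem:saa}(b) the SAA returns such a point with probability at most $\eta_M$.
\end{proof}

\subsection{Necessary Margin}\label{sec:fixedlower}

Both of our lower bounds rest on phase mixing. A spatial pattern in a cloud of freely moving particles is visible only for a short time, because differences in velocity wash it out in the past as well as in the future. The same mechanism underlies plasma echoes \cite{GOM}.

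The following objects are used in both constructions. The norm is the maximum norm, and $u=(u_0,\dots,u_{d-1})$. We take
\[
\X=[0,1]^n,\qquad f(x)=-\sum_{i=1}^nx_i,\qquad\mu:=64\eps,\qquad R=1/8.
\]
Any other margin $R$ is obtained by scaling the uncertainty by $8R$. Let $\chi\ge0$ be a continuous 1-periodic function that is positive exactly on $(1/2,3/4)+\mathbb Z$. For $w\in\R$, let $Q(w)\in\{0,\frac14,\frac12,\frac34\}$ be determined by $w-Q(w)\in[0,1/4)+\mathbb Z$. Subtracting $Q(w)$ therefore moves $w$ to distance at least $1/4$ from $\{\chi>0\}$. The symbol $\bs U$ denotes an independent uniform element of $\{0,\frac14,\frac12,\frac34\}$. If $\bs X$ has a density, then
\begin{equation}\label{eq:quarter}
\Pr(\chi(\bs X-\bs U)>0)=1/4.
\end{equation}

Let $\mathcal S:=\{S\subseteq[n]\mid|S|\ge n/2\}$. We say that $x\in\X$ \emph{matches} $S$ if $|\supp x|\ge|S|$ and $|\supp x\setminus S|\le n/8$. In that case $S$ and $\supp x$ differ in at most $n/4$ elements. Since $|\mathcal S|\ge2^{n-1}$, Hoeffding's inequality \cite{Hoeffding} shows that
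\begin{equation}\label{eq:match}
\text{each $x$ matches at most a fraction $2e^{-n/8}$ of the sets in $\mathcal S$.}
\end{equation}
In both constructions $x=0$ violates no constraint, so $\bot$ never succeeds.

\begin{lem}\label{lem:mix}
Let $m\ge1$. Put $b(0):=3$ and $b(h):=\min\{3,m^2/h^2\}$ for integers $h\ne0$. In (a) and (b), let $\bs X,\bs X'$ be jointly Gaussian with $\Var(\bs X'\mid\bs X)\ge h^2/(4m^2)$.
\begin{enumerate}
\item[(a)] For every $\psi\in\R$, the law of $\bs X-\psi Q(\bs X')$ has density at most $1+b(h)$ with respect to the law of $\bs X-\psi\bs U$.
\item[(b)] If $|h|\ge2m$, then $\Pr(\chi(\bs X'-Q(\bs X))>0)\ge1/8$.
\item[(c)] Consider an environment and a reference environment under which, in each period $t$, the coordinate $u_0$ has the same discrete law. Suppose that the conditional laws given $u_0$ agree outside a set of values of probability at most $\mu$. On that set, suppose that the first has density at most $1+b(t-t_0)$ with respect to the second, for a fixed integer $t_0$. Then every event $E$ determined by finitely many decisions of a rule satisfies
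\[
\Pr(E)\le\tfrac14+e^{40\mu m}\,{\Pr}_{\rm ref}(E).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By its Fourier series, the density modulo one of a Gaussian variable with variance $\sigma^2$ differs from $1$ by at most
$2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2}\le1/(6\sigma^2)$.
For $h\ne0$, the conditional density of $\bs X'$ modulo one given $\bs X$ is thus within $m^2/h^2$ of $1$. Hence each value of $Q(\bs X')$ has conditional probability at most $(1+b(h))/4$, a bound that is trivial when $b(h)=3$. This proves (a). In (b), the conditional density is at least $3/4$ on an interval of length $1/4$.

For (c), the log-likelihood ratio of the relevant samples is at most $\sum_tb(t-t_0)\bs B_t$, where $\bs B_t$ indicates the exceptional set in period $t$. This nonnegative sum has mean at most
\[
\mu\sum_{h\in\mathbb Z}b(h)\le\mu\Big(3+2\int_0^\infty\min\{3,m^2/h^2\}\,dh\Big)=\mu(3+4\sqrt3\,m)\le10\mu m.
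\]
It exceeds $40\mu m$ with probability at most $1/4$. Changing measure on the complementary event proves the claim.
\end{proof}

\begin{thm}\label{thm:fixedlower}
Let the norm be the maximum norm, $d\ge2$, $\eps,\delta\le c_0$, and
\[
0<R\le c\,\Delta\,\frac{n+\ln(1/\delta)}{\eps^2}.
\]
There is a program, linear in $x$, such that for every $N\ge1$ and every rule, $\Pr(F_{N+1})>\delta$ in some environment that is both $(1,\Delta)$-smooth and $(2,0)$-smooth.
\end{thm}

\begin{proof}
Set $m:=(n+8\ln(1/\delta))/(640\mu)$. For small $c_0$, we have $m\ge1$, $\mu\le1$, and $\delta\le1/64$. Let
\[
g(x,u):=\sum_{i=1}^n(1-4|u_0-i|)_+\,\chi(u_1)\,x_i.
\]
Let $\bs X_t:=\bs X_{N+1}+(t-N-1)\bs V$, where $\bs X_{N+1}$ and $\bs V$ are independent centered Gaussians with standard deviations $N/m$ and $1/m$. For $t\in[N]$ and $h=t-N-1$,
\[
\Var(\bs X_{N+1}\mid\bs X_t)=\frac{N^2h^2}{m^2(N^2+h^2)}\ge\frac{h^2}{2m^2}.
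\]

For $S\subseteq[n]$, define environment $S$ by the following path. With probability $1-\mu$ it rests at the origin. Otherwise it receives a uniform label $i\in[n]$, and
\[
\bs Z_t=\begin{cases}(i,\ \bs X_t-Q(\bs X_{N+1}),\ 0,\dots,0),&i\in S,\\(i,\ \bs X_t-\bs U,\ 0,\dots,0),&i\notin S.\end{cases}
\]
All paths are straight lines, and $\E\|\nabla\bs Z_t\|\le\mu/m$. After scaling, the mean speed is at most $8R\mu/m\le\Delta$, provided that $c$ is small.

In environment $S$, the indicator vector of $S$ has $v_{N+1}^R=0$, so $f_{N+1}^R\le-|S|$. By \eqref{eq:quarter}, each $i\in\supp x\setminus S$ contributes $16\eps/n$ to $v_{N+1}^0(x)$. A successful decision therefore matches $S$. In environment $\emptyset$, a successful decision has support of size at most $n/8$, and so it matches no member of $\mathcal S$.

Suppose that a rule fails with probability at most $\delta$ in all these environments. Let $E_S$ be the event that $\bs x_{N+1}$ matches $S\in\mathcal S$. Lemma \ref{lem:mix}(a) and (c), with environment $\emptyset$ as the reference, give $1/2\le1/4+e^{40\mu m}\Pr_{\rm ref}(E_S)$. Under the reference, each $E_S$ implies failure. Averaging over $S\in\mathcal S$ and using \eqref{eq:match}, we obtain
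\[
\tfrac14\le e^{40\mu m}\cdot2e^{-n/8}\delta=2\sqrt\delta\,e^{-n/16}<\tfrac14,
\]
which is a contradiction.
\end{proof}

\begin{rem}[Comparison to \cite{YPB}]
Theorems \ref{thm:fixedupper} and \ref{thm:fixedlower} show that, in the worst case and in a prescribed period, the ball-based approach of \cite{YPB} loses only a constant factor by ignoring trends. Since $\Delta$ is arbitrary, they also show that smoothness alone guarantees no finite margin in such a period.
\end{rem}

\section{Extrapolated Sample Average Approximation in Most Periods}\label{sec:most}

The environment of Theorem \ref{thm:fixedlower} holds a single surprise. We now show that a smooth environment cannot produce surprises often. If we could observe $M$ independent copies of the entire path, then a robust SAA on their current positions would be adequate in every period with high probability. We cannot, but $M$ smooth paths have a short approximate description. We therefore let every possible description bet against our decisions, and choose decisions against which the bettors cannot gain in total.

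Replacing a mixture by a few sampled components is Maurey's empirical method \cite{Pisier}. Neutralizing a family of bets by the minimax theorem is the idea behind \cite{Sandroni} and defensive forecasting \cite{VTS}. We combine the two with a pair of bets, one on cost and one on risk, for which the sampled paths need not approximate the risk uniformly over $\X$.

\subsection{Decision Rule}

Fix a horizon $T$, an integer $M$, and $r:=R/4$. A \emph{code} is a prefix-free set of binary strings, each of which describes a path $z=(z_1,\dots,z_T)$ in $\R^d$. We identify a codeword with its path and write $\ell(z)$ for its length. A \emph{panel} is an $M$-tuple $e=(z^1,\dots,z^M)$ of codewords, and its weight is $\pi(e):=\prod_i2^{-\ell(z^i)}$. By Kraft's inequality, $\sum_e\pi(e)\le1$. Call $e$ \emph{active} if $\pi(e)\ge2^{-T}$. There are finitely many active panels.

In period $t$, a panel $e$ \emph{proposes} the robust SAA solution $y_t(e)$ on the points $z_t^1,\dots,z_t^M$, with radius $3r$ and level $a_1$. It \emph{objects} to a decision $x$ if $\frac1M\sum_iI^r(x,z_t^i)>a_5$. Every panel, active or not, has two accounts with initial value one. Once $\bs x_t$ has been chosen and $\bs\xi_t$ observed, they are updated by
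\begin{align}
W_t(e)&:=W_{t-1}(e)\Big[1+s\,\indi{f(\bs x_t)>f(y_t(e))}\big(a_3-I^{2r}(y_t(e),\bs\xi_t)\big)\Big],\label{eq:costbet}\\
W'_t(e)&:=W'_{t-1}(e)\Big[1+s\,\indi{e\text{ objects to }\bs x_t}\big(I^{2r}(\bs x_t,\bs\xi_t)-a_3\big)\Big].\label{eq:riskbet}
\end{align}
The first account bets that a cheaper proposal was safe. The second bets that the chosen decision is unsafe. Define the total capital and the finite set of candidate decisions by
\[
\Sigma_t:=\sum_{e\text{ active}}\pi(e)\big(W_t(e)+W'_t(e)\big),\qquad\mathcal Y_t:=\{\bot\}\cup\{y_t(e)\mid e\text{ active}\}.
\]

\begin{lem}\label{lem:game}
For every history, there is a distribution of $\bs x_t$ on $\mathcal Y_t$ under which the mean of $\Sigma_t-\Sigma_{t-1}$ is nonpositive for every value of $\bs\xi_t$.
\end{lem}

\begin{proof}
The increment depends on $\bs\xi_t$ only through the binary vector $(I^{2r}(x,\bs\xi_t))_{x\in\mathcal Y_t}$, whose entry at $\bot$ is zero. Consider the finite zero-sum game in which we choose $x\in\mathcal Y_t$, an opponent chooses any binary vector with a zero at $\bot$, and we pay the increment.

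Fix a mixed strategy of the opponent, with mean vector $(p(x))_{x\in\mathcal Y_t}$. Choose a cheapest $x\in\mathcal Y_t$ with $p(x)\le a_3$. One exists because $p(\bot)=0$. Every bet in \eqref{eq:riskbet} then has nonpositive mean. Every strictly cheaper proposal $y\in\mathcal Y_t$ has $p(y)>a_3$, so the same is true of \eqref{eq:costbet} for all active panels. The claim follows from von Neumann's minimax theorem.
\end{proof}

The \emph{extrapolated SAA} is the rule that draws $\bs x_t$ from this distribution. It satisfies $\E\Sigma_T\le\Sigma_0\le2$ in every environment.

\subsection{Compressible Paths}

\begin{thm}\label{thm:general}
Fix a code and a margin $R=4r$, and let $M$ be the least integer with $6\eta_M\le s\delta$. Suppose that there are a random path $(\bs Z_t)_{t\le T}$ with $\bs Z_t\sim\dist_t$ and a random codeword $\bs z$ such that
\[
\max_{t\le T}\|\bs z_t-\bs Z_t\|\le r\ \text{ almost surely},\qquad\E\,\ell(\bs z)\le H.
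\]
Then the extrapolated SAA satisfies
\[
\sum_{t=1}^T\Pr(F_t)\le\delta T+C\,\frac{n+\ln(1/\delta)}{\eps^2}\,(H+1).
\]
\end{thm}

\begin{proof}
Write $\eta:=\eta_M$. Let $\bs e$ be a panel of $M$ independent copies of $\bs z$, independent of the samples and of the randomness of the rule. This panel is used only in the analysis. In particular, $\bs e$, $\bs x_t$, and $\bs\xi_t$ are mutually independent. We bound the growth of its accounts from above and from below.

\emph{Upper bound.} If $e$ is active, then $\pi(e)W_T(e)\le\Sigma_T$. If it is not, then $\pi(e)W_T(e)\le2^{-T}(1+s)^T\le1$. The same holds for $W'_T$. By Jensen's inequality,
\begin{equation}\label{eq:upper}
\E\ln W_T(\bs e)+\E\ln W'_T(\bs e)\le2\,\E\ln\frac1{\pi(\bs e)}+2\ln\E(1+\Sigma_T)\le2(MH+2).
\end{equation}

\emph{Value of one bet.} If $\bs I$ is a Bernoulli variable with mean $v$, then
\[
\E\ln\big(1\pm s(\bs I-a_3)\big)\ge\pm s(v-a_3)-s^2(v+a_3).
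\]
With the minus sign, as in \eqref{eq:costbet}, the right side is at least $2s^2\eps$ if $v\le a_2$, and at least $-2sv$ in any case. With the plus sign, as in \eqref{eq:riskbet}, it is increasing in $v$. It is then at least $2s^2\eps$ if $v\ge a_4$, and at least $-2s\eps$ in any case.

\emph{The first account.} By the triangle inequality, every $x$ satisfies
\[
v_t^{2r}(x)\le\E I^{3r}(x,\bs z_t)\le v_t^{4r}(x).
\]
Put $\bs y:=y_t(\bs e)$ and $\bs v:=v_t^{2r}(\bs y)$. We apply Lemma \ref{lem:saa} with $j=1$, using part (a) at a benchmark minimizer. This gives
\[
\Pr(f(\bs y)>f_t^R)\le\eta,\qquad\Pr(\bs v>a_2+q)\le\eta e^{-sqM/2}\quad(q\ge0).
\]
Since $\eta\le1$ forces $s\eps M\ge2$, integrating the tail yields
$\E[\bs v\indi{\bs v>a_2}]\le\eta(a_2+2/(sM))\le2\eps\eta$.
If $f(\bs x_t)>f_t^R\ge f(\bs y)$ and $\bs v\le a_2$, then the bet is placed and has value at least $2s^2\eps$. Its value can be negative only if $\bs v>a_2$. Hence
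\begin{equation}\label{eq:first}
\E\ln\frac{W_t(\bs e)}{W_{t-1}(\bs e)}\ge2s^2\eps\big[\Pr(f(\bs x_t)>f_t^R)-2\eta\big]-4s\eps\eta\ge2s^2\eps\Big[\Pr(f(\bs x_t)>f_t^R)-\frac{4\eta}s\Big].
\end{equation}

\emph{The second account.} Condition on $\bs x_t=x$, which does not change the law of $\bs e$. We have
\[
v_t^0(x)\le\E I^r(x,\bs z_t)\le v_t^{2r}(x),
\]
and we apply Lemma \ref{lem:saa}(a) with $j=5$. If $v_t^0(x)>\eps$, then the panel objects with probability at least $1-\eta$, and its bet has value at least $2s^2\eps$. The value can be negative only if $v_t^{2r}(x)<a_4$, in which case the panel objects with probability at most $\eta$. Hence
\begin{equation}\label{eq:second}
\E\ln\frac{W'_t(\bs e)}{W'_{t-1}(\bs e)}\ge2s^2\eps\big[\Pr(v_t^0(\bs x_t)>\eps)-\eta\big]-2s\eps\eta\ge2s^2\eps\Big[\Pr(v_t^0(\bs x_t)>\eps)-\frac{2\eta}s\Big].
\end{equation}

Summing \eqref{eq:first} and \eqref{eq:second} over $t$ and comparing with \eqref{eq:upper}, we find
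\[
\sum_{t=1}^T\Pr(F_t)\le\frac{6\eta T}s+\frac{MH+2}{s^2\eps}.
\]
The result follows because $6\eta/s\le\delta$ and $M\le C(n+\ln(1/\delta))/\eps$.
\end{proof}

The law of the path is unrestricted in Theorem \ref{thm:general}. The next consequence therefore concerns an infinite-dimensional family of environments.

\begin{cor}\label{cor:param}
Let $T\ge2$, and let $\Phi_1,\dots,\Phi_T:[0,1]^p\to\R^d$ be known maps that are $L$-Lipschitz with respect to the maximum norm on $[0,1]^p$. There is a rule such that, whenever $\dist_t$ is the law of $\Phi_t(\bs\theta)$ for a random vector $\bs\theta$ with an arbitrary unknown distribution,
\[
\sum_{t=1}^T\Pr(F_t)\le C\,\frac{p\,(n+\ln T)}{\eps^2}\,\ln\Big(2+\frac LR\Big).
\]
\end{cor}

\begin{proof}
Round $\bs\theta$ to a grid of mesh at most $r/L$, encode the grid points by strings of equal length, and apply Theorem \ref{thm:general} with $\delta=1/T$.
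\end{proof}

For instance, the path may be a polynomial trend plus finitely many sinusoids, with bounded random coefficients, frequencies, and phases. Then $L$ is polynomial in $T$. For every fixed margin $R>0$, the expected number of failures in $T$ periods is $O(\ln^2T)$.

\subsection{Smooth Paths}

It remains to encode smooth paths. The following lemma is a discrete, vector-valued form of the entropy estimate of Birman and Solomjak \cite{BS}, and we prove it by their method of adaptive subdivision.

\begin{lem}\label{lem:code}
Let $T$ be a power of two and $r>0$. There is a code such that, for every $k\ge2$ and every path $(Z_t)_{t\le T}$, some codeword $z$ satisfies $\max_t\|z_t-Z_t\|\le r$ and
\[
\ell(z)\le60k^2d\,T\Big(\frac V{Tr}\Big)^{1/k}+7kd\,(J+1).
\]
Here $V:=\sum_{t=k+1}^T\|\nabla^kZ_t\|$, and $J$ is the least nonnegative integer with $\max_t\|Z_t\|\le2^Jr$.
\end{lem}

\begin{proof}
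In this proof, polynomials take values in $\R^d$ and have degree less than $k$. For a dyadic interval $B\subseteq[T]$ with first element $t_0$, let $V(B)$ be the sum of $\|\nabla^kZ_t\|$ over $t\in B$ with $t\ge t_0+k$. Let $P_B$ be a polynomial that agrees with $Z$ on the first $\min\{k,|B|\}$ points of $B$. Repeated summation gives
\[
Z_t-P_B(t)=\sum_{i=t_0+k}^t\binom{t-i+k-1}{k-1}\nabla^kZ_i\qquad(t\in B),
\]
so the error on $B$ is at most $|B|^{k-1}V(B)$.

For $j\ge0$, put $r_j:=2^{j-1}r$. Starting from $[T]$, bisect every interval with $|B|^{k-1}V(B)>r_j$ until none remains. Call the result partition $j$, and let $N_j$ be the number of bisections. Partition $j$ refines partition $j+1$. At most $\min\{T/L,\ L^{k-1}V/r_j\}$ intervals of length $L$ are bisected. If $V=0$, then $N_j=0$. Otherwise, summing the two geometric series on either side of $L=(Tr_j/V)^{1/k}$ gives $N_j\le4T(V/(Tr_j))^{1/k}$. In both cases,
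\begin{equation}\label{eq:splits}
\sum_{j\ge0}N_j\le12k\,T\Big(\frac V{Tr}\Big)^{1/k}.
\end{equation}

For $j=J,\dots,0$, we construct a path $z^{(j)}$ that is within $2r_j$ of $Z$ and is a polynomial on each interval of partition $j$. Begin with $z^{(J)}=0$. On an interval $B$ of partition $j<J$, the function $P_B-z^{(j+1)}$ is a polynomial of supremum norm at most $5r_j$. The polynomials on $B$ form a normed space of dimension at most $kd$. By the volumetric bound, its ball of radius $5r_j$ has an $r_j$-net with at most $11^{kd}\le2^{4kd}$ points. Fix such nets in advance. Define $z^{(j)}$ on $B$ by adding to $z^{(j+1)}$ the first net point within $r_j$ of $P_B-z^{(j+1)}$. Then $z^{(j)}$ has the required properties, and $z:=z^{(0)}$ is within $r$ of $Z$.

The codeword lists $k$ and $J$ in unary, using $k+J+1$ bits. For each $j<J$, it then lists the bisection tree, using $2N_j+1$ bits, and the net points, using $4kd(N_j+1)$ bits. This description is prefix-free, and its length is at most $k+J+1+5kd\sum_{j<J}(N_j+1)$. Inequality \eqref{eq:splits} completes the proof.
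\end{proof}

We can now prove the first half of the main result.

\begin{thm}\label{thm:smooth}
For every program satisfying Assumption \ref{ass} and every choice of $\eps,\delta,\gamma$, and $R>0$, there is one rule with the following property. For all $k\ge2$ and $A\ge0$ such that
\[
R\ge A\,(Ck^2\Lambda)^k,
\]
with $\Lambda$ as in \eqref{eq:main}, and in every $(k,A)$-smooth environment,
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(F_t)\le\delta.
\]
\end{thm}

\begin{proof}
Restart the extrapolated SAA on each block $\{T,\dots,2T-1\}$, $T=1,2,4,\dots$, with the code of Lemma \ref{lem:code} and with $\delta/4$ in place of $\delta$. This rule does not involve $k$ or $A$.

Encode the restriction of $\bs Z$ to a block. We have $\E V\le AT$. Moreover, $\E\|\bs Z_t\|=O(t^k)$, which implies $\E J=O(\ln(2T))$, with constants that may depend on the environment and the parameters. By Jensen's inequality, Theorem \ref{thm:general} applies with
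\[
H=60k^2d\,T(4A/R)^{1/k}+O(\ln(2T)).
\]
If the constant in the hypothesis on $R$ is large enough, then the expected number of failures in the block is at most $\delta T/2+O(\ln(2T))$. The blocks that meet $[N]$ have total length less than $2N$. The expected number of failures up to period $N$ is thus at most $\delta N+O(\ln^2(2N))$.
\end{proof}

\begin{rem}[Size of the Gain]
Suppose that a fixed smooth evolution is sampled $L$ times per unit of time, so that $\Delta$ is proportional to $L^{-1}$ and $A$ to $L^{-k}$. The margin in Theorem \ref{thm:fixedupper} then decays like $L^{-1}$, and the margin in Theorem \ref{thm:smooth} like $L^{-k}$. For polynomial motion, $A=0$, and every positive margin is attainable at any speed.
\end{rem}

\begin{rem}[Finite $\X$]
Convexity enters the upper bounds only through Lemma \ref{lem:saa}(b). If $\X$ is finite, as in \cite[Theorem 4]{YPB}, then the calculation in part (a) and a union bound prove part (b) with $|\X|$ in place of $s^{-2n}$. Theorems \ref{thm:fixedupper}, \ref{thm:general}, and \ref{thm:smooth} then hold without convexity, with $1+\ln|\X|$ in place of $n$. Unlike the bounds in \cite{YPB}, they concern the selected decision and not an entire feasible set.
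\end{rem}

\begin{rem}[Tractability]
The rule maintains up to $2^T$ panels. It shows what the data permit, and we make no claim that the same margin can be attained efficiently.
\end{rem}

\subsection{Necessary Margin}

Every factor in $\Lambda$ is needed. The construction below has about $d/\eps$ channels, one for each pair of a coordinate and a group of mass $\mu$. In each channel, a slow displacement of size comparable to $R$ prepares a surprise, which stays hidden until it occurs. A surprise costs about $(n+\ln(1/\delta))/\eps$ failures. A failure rate of order $\delta$ is reached when every channel delivers one surprise in about $\Lambda$ periods.

\begin{thm}\label{thm:lower}
Let the norm be the maximum norm, $d\ge2$, $k\ge2$, $\eps,\delta\le c_0$, and
\[
0<R\le c_kA\Lambda^k.
\]
There is a program, linear in $x$, such that every rule satisfies
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(F_t)>\delta
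\]
in some $(k,A)$-smooth environment.
\end{thm}

\begin{proof}
We use the objects introduced at the start of Section \ref{sec:fixedlower}, and set
\[
K:=\Big\lfloor\frac1{1600\delta}\Big\rfloor,\quad m:=\frac{n+8\ln K}{640\mu},\quad G:=\Big\lfloor\frac1\mu\Big\rfloor,\quad w:=\lceil3m\rceil,\quad\tau:=G(d-1)Kw.
\]
For small $c_0$, we have $K\ge64$, $m\ge1$, $G\ge2$, and $\tau\ge c\Lambda$.

\emph{Schedule.} Divide time into consecutive windows $\nu=0,1,\dots$, each consisting of $K$ slots of length $w$. Slot $j\in[K]$ of window $\nu$ has the center $t_{\nu,j}:=\nu Kw+(j-1)w+\lceil w/2\rceil$. Assign the windows cyclically to the channels in $[G]\times[d-1]$, and let $(\alpha_\nu,\beta_\nu)$ be the channel of window $\nu$. Successive windows of one channel are $\tau$ periods apart.

Fix a smooth function $\psi:\R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Let $\psi_\nu(t):=\psi((t-\bar t_\nu)/\tau)$, where $\bar t_\nu$ is the midpoint of window $\nu$. Then $\psi_\nu=1$ on window $\nu$, and the functions belonging to one channel have disjoint supports.

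\emph{Environment.} Each window has a hidden parameter $(J_\nu,S_\nu)\in[K]\times\mathcal S$, and we write $t_\nu:=t_{\nu,J_\nu}$. For each $\beta\in[d-1]$, let
\[
\bs X_t^\beta:=\frac{\bs Y_\beta\cos\omega t+\bs Y'_\beta\sin\omega t}{m\omega},
\]
where all $\bs Y_\beta,\bs Y'_\beta$ are independent standard Gaussians. Since $k\ge2$, we can choose $\omega\in(0,1/\tau]$ with $d\omega^{k-1}/m\le\tau^{-k}$. For $|h|\le\tau$,
\begin{equation}\label{eq:carrier}
\Var(\bs X^\beta_{t+h}-\bs X^\beta_t)\le\frac{h^2}{m^2},\qquad\Var(\bs X^\beta_{t+h}\mid\bs X^\beta_t)=\frac{\sin^2\omega h}{m^2\omega^2}\ge\frac{h^2}{4m^2}.
\end{equation}

The path receives each label $(\alpha,i)\in[G]\times[n]$ with probability $\mu/n$. With the remaining probability, it is $\bs Z_t=((Gn+1)t,0,\dots,0)$. Given the label $(\alpha,i)$, its coordinates are
\[
\bs Z_t^0=\kappa(t,\alpha,i):=(Gn+1)t+(\alpha-1)n+i,\qquad
\bs Z_t^\beta=\bs X_t^\beta-\sum_{\nu:\,(\alpha_\nu,\beta_\nu)=(\alpha,\beta)}\psi_\nu(t)\,\bs Q_\nu.
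\]
Here $\bs Q_\nu:=Q(\bs X^{\beta_\nu}_{t_\nu})$ if $i\in S_\nu$, and $\bs Q_\nu$ is an independent copy of $\bs U$ otherwise. The integer $\bs Z_t^0$ identifies both the period and the label.

The zeroth coordinate is linear in $t$. The variable $\nabla^k\bs X_t^\beta$ is centered with standard deviation at most $\omega^{k-1}/m$. By disjointness of supports, the sum over $\nu$ has $k$th derivative at most $\|\psi^{(k)}\|_\infty\tau^{-k}$ in absolute value. Hence
\[
\E\|\nabla^k\bs Z_t\|\le(1+\|\psi^{(k)}\|_\infty)\,\tau^{-k}.
\]
After scaling by $8R$, this is at most $A$ if $c_k$ is small. The environment is thus $(k,A)$-smooth for every choice of the hidden parameters.

\emph{Program.} With $\nu(t)$ denoting the window that contains $t$, let
\[
g(x,u):=\sum_{t\ge1}\sum_{i=1}^n\big(1-4|u_0-\kappa(t,\alpha_{\nu(t)},i)|\big)_+\,\chi(u_{\beta_{\nu(t)}})\,x_i.
\]
Locally, at most one term is nonzero, so $g$ is continuous. It does not depend on the hidden parameters. During window $\nu$, only labels $(\alpha_\nu,i)$ can cause a violation, even after a perturbation of size $R=1/8$. They do so through the coordinate $\beta_\nu$ and the variable $x_i$.

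\emph{Successful decisions.} Fix a window $\nu$ and an integer $h$ with $|h|\le m/100$. Write $(J,S)$ for the parameter of this window and $\bs X_t$ for $\bs X_t^{\beta_\nu}$. Consider the periods $t=t_{\nu,j}+h$, $j\in[K]$, each of which lies in its own slot.

Suppose that $j=J$. By \eqref{eq:carrier} and Chebyshev's inequality, $|\bs X_t-\bs X_{t_\nu}|>1/8$ has probability at most $64/10^4<1/128$. Outside this event, a path with label $(\alpha_\nu,i)$, $i\in S$, has its coordinate $\beta_\nu$ at distance at least $1/8$ from the open set $\{\chi>0\}$. The indicator vector of $S$ therefore has $v_t^R\le\mu/128=\eps/2$, and so $f_t^R\le-|S|$. By \eqref{eq:quarter}, each $i\in\supp x\setminus S$ contributes $16\eps/n$ to $v_t^0(x)$. A successful decision must match $S$.

Suppose that $j\ne J$. Then $2m\le|t-t_\nu|\le\tau$. By \eqref{eq:quarter}, \eqref{eq:carrier}, and Lemma \ref{lem:mix}(b), each $i\in\supp x$ contributes at least $8\eps/n$ to $v_t^0(x)$. A successful decision must have support of size at most $n/8$.

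Let $E_{J,S}$ be the event that the $K$ decisions meet these requirements. Any $K$ decisions meet them for at most one $J$. By \eqref{eq:match}, they do so for at most a fraction $2e^{-n/8}/K$ of the pairs $(J,S)$.

\emph{Counting failures.} Fix the parameters of all other windows. Define a reference environment by letting $\bs Q_\nu$ be an independent copy of $\bs U$ for every $i$. It does not depend on $(J,S)$. Given the label, the coordinates of $\bs Z_t$ are independent. The two environments differ only for labels $(\alpha_\nu,i)$, which have total probability $\mu$, only in the coordinate $\beta_\nu$, and only when $\psi_\nu(t)\ne0$. At such times $|t-t_\nu|\le\tau$, and that coordinate equals $\bs X_t-\psi_\nu(t)\bs Q_\nu$. Lemma \ref{lem:mix}(a) and (c) thus apply with $t_0=t_\nu$. For a uniform choice of $(J,S)$, the probability of success in all $K$ periods is at most
\[
\frac14+e^{40\mu m}\,\frac{2e^{-n/8}}K=\frac14+\frac{2e^{-n/16}}{\sqrt K}\le\frac12.
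\]

Now draw the parameters of all windows independently and uniformly. There are at least $m/100$ admissible offsets $h$, and they give disjoint sets of periods. Each window thus contains at least $m/200$ failures in expectation. Its length is at most $4mK$, so its expected failure fraction is at least $1/(800K)\ge2\delta$. By the reverse Fatou lemma, the limit superior in the statement has mean at least $2\delta$ over the parameters. It therefore exceeds $\delta$ for some fixed choice of them.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For convex chance constrained programs with independent samples, the benefit of a smooth trend depends on the guarantee that is sought. In a prescribed period, robust SAA already has the best worst-case margin up to a constant, even against straight-line motion. If a fraction $\delta$ of the periods may fail, then no speed bound is needed, and the best margin has order $A\Lambda^k$. Both optimality statements were proved for the maximum norm, $d\ge2$, and small $\eps$ and $\delta$, using constraints that are linear in the decision and oscillatory in the uncertainty. We leave open the sharp dependence on $d$ for other norms, the best margin for constraints that are also convex in the uncertainty, and the existence of efficient extrapolating rules.

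\end{document}
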